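\documentclass{article}
\usepackage{times,geometry,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\CI}{\hat{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Price of Adaptation in Symmetric Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy is lost in estimating the center of a symmetric density when its shape is unknown and its Fisher information may be infinite.
For unimodal densities, we construct an estimator and a finite-sample confidence interval that are locally minimax at every density, up to a logarithmic factor in the sample size.
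With $n$ samples, they match Le Cam's two-point rate for a known shape and $(n/\log n)^{5/6}$ samples, and we prove that the exponent $5/6$ is sharp.
We also treat bounded densities of exact smoothness $s<1$ with no shape constraint.
There the minimax rate is $n^{-3/(4s+2)}$ for $s>1/4$ and $n^{-2/(4s+1)}$ for $s<1/4$.
\end{abstract}

\section{Introduction}

A classical result in statistics says that the center of a symmetric density can be estimated as well without knowing the density as with it~\cite{stein,stone}.
This statement is asymptotic, and it identifies a rate only when the Fisher information is finite.
A benchmark that makes sense for every distribution $P$ and every sample size is the \emph{two-point rate} $\omega_P(1/n)$, where
\[
\omega_P(\epsilon)=\sup\{t\ge 0: H^2(P,P_t)\le\epsilon\}.
\]
Here $P_t$ is the translate of $P$ by $t$, and $H(P,Q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance.
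Compton and Valiant showed that this rate is nearly attainable for a known unimodal shape, but not for an unknown symmetric unimodal one~\cite{cv}.
Adaptation therefore has a price.
Their work leaves open how large that price is, and which quantity replaces the two-point rate.

We answer both questions, and we also find the price when unimodality is replaced by a smoothness condition.
Our results are the following.
\begin{enumerate}
\item For every symmetric unimodal $P$, a single procedure attains the Cram\'er--Rao rate of the \emph{least informative density that interval counts cannot distinguish from $P$}.
It comes with a finite-sample confidence interval, and it is locally minimax up to a logarithmic factor in the sample size (Theorems~\ref{thm:rate} and~\ref{thm:local}).
\item With high probability its error is at most $\omega_P(C(\log n/n)^{5/6})$ (Theorem~\ref{thm:price}).
No estimator can guarantee $\omega_P(cn^{-5/6})$ (Theorem~\ref{thm:price_lower}).
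In the worst case, then, an unknown shape raises the sample complexity from $m$ to $m^{6/5}$, up to logarithms.
\item For bounded densities of exact smoothness $s\in(0,1)$, the two-point rate is $n^{-1/(2s)}$.
We show that the minimax rate is $n^{-3/(4s+2)}$ if $s>1/4$ and $n^{-2/(4s+1)}$ if $s<1/4$ (Theorems~\ref{thm:rough} and~\ref{thm:rough_lower}).
\end{enumerate}
To our knowledge, the best previous result on the exponent in the second item was that it cannot exceed $9/10$~\cite{cv}.

The upper and lower bounds rest on one observation.
A drop in the density that the sample can locate to within $h$, together with its mirror image, carries information of order $h^{-2}$ about the center.
Our estimator finds these drops and adds up their information.
The lower bound shows that a sharper drop, even a jump, carries no more information when its position is unknown.
Averaging over the position convolves two rough likelihoods, and the result is smooth in the center.

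Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:est} defines the estimators.
The guarantees are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs} and the appendix.
Section~\ref{sec:disc} lists what remains open.

\section{Related Work}
\label{sec:related}

Stein raised the possibility of adaptation~\cite{stein}, and van Eeden, Stone and Beran constructed asymptotically efficient estimators~\cite{eeden,stone,beran}.
When the Fisher information is infinite, Stone's theorem gives an error of $o_P(n^{-1/2})$ without a rate.
Rates for known densities with jumps and singularities are developed by Ibragimov and Has'minskii~\cite{ih}.

Finite-sample results are more recent.
Gupta, Lee and Price attain the Fisher information of the density smoothed by a Gaussian, with the sharp constant~\cite{glp}.
Their smoothing radius is at least of order $n^{-1/13}$ at unit variance, so their bound never falls below order $n^{-1/2-1/13}$.
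We give up the constant and obtain the optimal order for unimodal densities.
Kao, Xu and Zhang adapt to the behavior of a density at the ends of its support~\cite{kxz}.

The closest work is that of Compton and Valiant~\cite{cv}.
They nearly attain the two-point rate for mixtures of a few symmetric log-concave densities, by comparing square roots of counts in mirrored intervals.
The first step of our procedure is essentially their estimator.
Their impossibility result uses random step densities, as does ours.
What we add is the pooling of many intervals, each too weak to be useful alone, and a direct comparison of two mixtures that yields the sharp exponent.

Minimizing Fisher information over a neighborhood goes back to Huber~\cite{huber}, and Donoho used such minima as lower confidence bounds~\cite{donoho}.
Our search for local drops resembles the multiscale tests of D\"umbgen and Walther~\cite{dw}.
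The approximation argument is related to Birg\'e's histograms for monotone densities~\cite{birge}.

Our second estimator maximizes an empirical cross-correlation, as is common in time delay estimation~\cite{kc}.
At a fixed lag, the criterion is the two-sample kernel $U$-statistic analyzed by Krishnamurthy et al.~\cite{kkpw}, following work on $\int f^2$~\cite{br,gn}.
From~\cite{gn,kkpw} we use the expression of its mean as a convolution and the bandwidth $n^{-2/(4s+1)}$.
For locating the maximum, we use that bandwidth only when $s<1/4$.
The matching lower bound uses random signs in the manner of Birg\'e and Massart~\cite{bm}, but at all fine scales at once.

\section{The Estimators}
\label{sec:est}

We observe $2n$ independent draws $X_1,\dots,X_n,Y_1,\dots,Y_n$ from a distribution $P$ on $\RR$ with density $f(\cdot-\mu)$, where $f$ is even and unknown.
Let $\hat P$ be the empirical distribution of the $X_i$.
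For a distribution $R$, let $R^\theta$ be its reflection about $\theta$.
For a function $u$, let $u_t=u(\cdot-t)$.
We compare distributions through the metric
\[
d(R,R')=\sup_{B\text{ an interval}}\big|\sqrt{R(B)}-\sqrt{R'(B)}\big|,
\]
which satisfies $d\le H$.
A pair $(x,h)$ with $h>0$ is a \emph{$\gamma$-descent} of $R$ if
\[
\sqrt{R(x-h,x]}-\sqrt{R(x,x+h]}\ge\gamma.
\]
Its \emph{window} is the interval $(x-2h,x+2h]$.

Given $\delta\in(0,1)$, set $L=\log(64n^2/\delta)$, $\rho=2\sqrt{L/n}$ and $z=\sqrt{2L}$.
The procedure for unimodal densities has three steps.
\begin{enumerate}
\item Choose any $\tilde\mu$ with $d(\hat P,\hat P^{\tilde\mu})\le2\rho$.
\item Consider the $7\rho$-descents of $\hat P$ whose windows are disjoint from all windows selected so far.
Select one whose $h$ is at most twice the infimum among them, and repeat until none remains.
Call the selections $(x_j,h_j)$ and their windows $W_j$.
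Put $h_*=\min_jh_j$ and $\eta=(\sum_jh_j^{-2})^{-1/2}$.
\item For each $\theta$ in the grid $\Theta=\{\tilde\mu+i\eta:|i|\le n\}$, let $B_j=W_j\cap(\theta,\infty)$ and $B_j'=2\theta-B_j$.
Let $N_j$ and $N_j'$ count the $Y_i$ in these two sets, and compute, with $0/0=0$,
\[
T(\theta)=\eta\sum_j\frac{N_j-N_j'}{h_j\sqrt{N_j+N_j'}}.
\]
\end{enumerate}
The confidence interval is
\[
\CI=\Big[\tilde\mu-\frac{h_*}2,\ \tilde\mu+\frac{h_*}2\Big]\ \cap\bigcap_{\theta\in\Theta:\,T(\theta)>z}[\theta,\infty)\ \cap\bigcap_{\theta\in\Theta:\,T(\theta)<-z}(-\infty,\theta],
\]
and the estimate $\hat\mu$ is its midpoint.
If Step 1 or Step 2 finds nothing, we set $\CI=\RR$.
If $\CI$ is empty or equal to $\RR$, we set $\hat\mu=0$.

For each descent in Step 2, the interval $(x-h,x]$ holds at least two sample points.
Hence the infimum is almost surely positive, and at most $n$ windows are selected.
The only input besides the data is $\delta$, and the running time is polynomial.
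Indeed, Step 1 depends only on the position of $\tilde\mu$ among the pairwise midpoints, and each round of Step 2 searches an arrangement of $O(n)$ lines in the $(x,h)$ plane.

For densities that need not be unimodal, we use
\[
\check\mu\in\operatorname*{argmax}_\theta\,U(2\theta),\qquad U(v)=\frac1{n^2}\sum_{i,j=1}^nK_h(X_i+Y_j-v),
\]
where $K_h=h^{-1}K(\cdot/h)$.
The kernel and bandwidth are specified in Assumption~\ref{as:kernel}.

\section{Theoretical Properties}
\label{sec:theory}

We start with the unimodal case and the quantity that governs it.
Let $\Ucal$ be the set of distributions with a density $f(\cdot-\mu)$, where $f$ is even and non-increasing on $(0,\infty)$.
The Fisher information is $I(Q)=4\int((\sqrt q)')^2$, taken to be infinite if $\sqrt q$ is not absolutely continuous.
In statements about $\Ucal$, the letters $c$ and $C$ denote positive universal constants.

\begin{definition}
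The \textbf{resolvable information} of $P\in\Ucal$ at radius $\gamma>0$ is
\[
I_\gamma(P)=\inf\{I(Q):Q\in\Ucal,\ d(P,Q)\le\gamma\}.
\]
\end{definition}

The square root of an empirical frequency fluctuates on the scale $n^{-1/2}$.
At that radius, $I_\gamma$ discards the features of $P$ that no interval count reveals.
Since Fisher information is weakly lower semicontinuous~\cite{huber}, $I_\gamma(P)$ increases to $I(P)$ as $\gamma\to0$.

\begin{theorem}
\label{thm:rate}
For every $P\in\Ucal$, with probability at least $1-\delta$, the interval $\CI$ contains $\mu$ and its length satisfies
\[
|\CI|\le C\sqrt{\frac{L}{n\,I_{C\rho}(P)}}.
\]
On the same event, $|\CI|\le C(\sum_ih_i^{-2})^{-1/2}$ for every family $(x_i,h_i)$ of $9\rho$-descents of $P$ with disjoint windows.
\end{theorem}

No moment, smoothness or boundedness condition is needed.
The second bound is convenient in examples.
A uniform density has a descent with $h\asymp L/n$ at the edge of its support, so the error is $O(L/n)$.
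A staircase with $k\le c(n/L)^{1/3}$ steps, each of height and width of order $1/k$, has $k$ descents with $h=O(k^2L/n)$.
The error is then $O(k^{3/2}L/n)$, which improves on any one step by a factor of $\sqrt k$.

The next theorem compares this guarantee with the two-point rate.

\begin{theorem}
\label{thm:price}
On the event of Theorem~\ref{thm:rate},
\[
|\CI|\le\omega_P\big(C(L/n)^{5/6}\big).
\]
\end{theorem}

We now drop unimodality, and instead fix how fast the density changes under translation.

\begin{definition}
For $s\in(0,1)$ and $A>0$, the \textbf{rough class} $\Rcal_s(A)$ consists of the distributions $P$ with a density $f(\cdot-\mu)$ such that $f$ is even, supported in $[-1,1]$, bounded by $A$, and
\[
\|f-f_t\|_2\ge t^s/A,\qquad H(P,P_t)\le At^s\qquad\text{for }0<t\le1.
\]
\end{definition}

Because $\|f-f_t\|_2\le2\sqrt A\,H(P,P_t)$, both distances are of order $t^s$.
Every member of the class therefore has two-point rate of order $n^{-1/(2s)}$.
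In statements about this class, constants may depend on $s$, $A$ and the kernel.

\begin{assum}
\label{as:kernel}
The kernel $K$ is a smooth even probability density supported in $[-1,1]$, with nonnegative Fourier transform.
The bandwidth $h$ and the rate $r_n$ are
\[
(h,r_n)=\begin{cases}\big(n^{-1/(2s+1)},\ n^{-3/(4s+2)}\big)&\text{if }s\ge1/4,\\ \big(n^{-2/(4s+1)},\ n^{-2/(4s+1)}\big)&\text{if }s<1/4.\end{cases}
\]
\end{assum}

The self-convolution of any smooth even density supported in $[-1/2,1/2]$ is such a kernel.

\begin{theorem}
\label{thm:rough}
Under Assumption~\ref{as:kernel}, for every $P\in\Rcal_s(A)$ and $M\ge1$,
\[
\PP(|\check\mu-\mu|\ge Mr_n)\le C/M.
\]
\end{theorem}

The bandwidth jumps at $s=1/4$.
Above this value, the estimator aligns the finest features that can be estimated.
Below it, the estimator aligns features that are far too faint to estimate, and its error is smaller than the typical gap between sample points.

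It remains to show that these guarantees cannot be improved.
Below, $\bar\mu$ is an arbitrary estimator based on the $2n$ observations, and $\mu(Q)$ is the center of $Q$.

\begin{theorem}
\label{thm:local}
For every $P\in\Ucal$ and $n\ge2$, with $\gamma=n^{-1/2}$,
\[
\inf_{\bar\mu}\ \sup_{Q\in\Ucal:\,d(P,Q)\le2\gamma}\PP_Q\bigg(|\bar\mu-\mu(Q)|\ge\frac1{4\sqrt{nI_\gamma(P)}}\bigg)\ge\frac14.
\]
\end{theorem}

Each $Q$ in this neighborhood has $I_{C\rho}(Q)\ge I_{(C+1)\rho}(P)$, so Theorem~\ref{thm:rate} holds uniformly over it.
The two bounds coincide up to a constant once $n$ is replaced by $n/(CL)$ in the lower bound.

Theorem~\ref{thm:local} is driven by smooth neighbors of $P$, so it leaves open that some estimator does much better at every irregular density.
The next theorem rules this out.

\begin{theorem}
\label{thm:price_lower}
For all large $n$ and every $\bar\mu$, there is a $P\in\Ucal$ such that
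\[
\PP\big(|\bar\mu-\mu|\ge cn^{-1/2}\big)\ge\frac14\qquad\text{and}\qquad\omega_P(\epsilon)\le Cn^{1/3}\epsilon\ \text{ for all }\epsilon\le cn^{-1/3}.
\]
In particular, for a universal $c'>0$, the error exceeds $\omega_P(c'n^{-5/6})$ with probability at least $1/4$.
\end{theorem}

\begin{theorem}
\label{thm:rough_lower}
Let $s\ne1/4$, and let $A$ be large enough in terms of $s$.
For all large $n$,
\[
\inf_{\bar\mu}\sup_{P\in\Rcal_s(A)}\PP(|\bar\mu-\mu|\ge cr_n)\ge\frac14.
\]
For $s=1/4$ the same holds with $r_n/\sqrt{\log n}$ in place of $r_n$.
\end{theorem}

For $s<1/4$, the rate $r_n$ is the two-point rate for only $n^{4s/(4s+1)}$ samples.
Letting $s\to0$ shows that, without unimodality, Theorem~\ref{thm:price} fails for every positive exponent.

\section{Proofs}
\label{sec:proofs}

This section proves the results on unimodal densities, apart from one deterministic lemma.
That lemma and the results on the rough class are proved in the appendix.

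\subsection{Proof of Theorems~\ref{thm:rate} and~\ref{thm:price}}

Assume that $\mu=0$.
Among intervals of a given length, the mass under $P$ does not increase as the midpoint moves away from $0$.
In particular, every descent $(x,h)$ of $P$ has $x>0$.
For $0<\gamma<1$, define
\[
\ell(y)=\inf\{h+|y-x|:(x,h)\text{ is a $\gamma$-descent of }P\},\qquad J=\int_\RR\ell(y)^{-3}dy.
\]
The pair $(x,2x)$ is a $\gamma$-descent for large $x$, so $\ell$ is finite and $1$-Lipschitz.
It is also bounded away from zero, because intervals of mass at least $\gamma^2$ cannot be arbitrarily short.
We will bound $|\CI|$ by a multiple of $J^{-1/2}$ and then apply the following lemma.

\begin{lemma}
\label{lem:structure}
Suppose that $J<\infty$.
Then $I_{C\gamma}(P)\le C\gamma^2J$.
Moreover, there is a $t\ge(125J)^{-1/2}$ with $H^2(P,P_t)\le C\gamma^{5/3}$.
\end{lemma}

\paragraph{The first half of the sample.}
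We use the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem 5.1]{bbl}.
For a class of sets with shatter coefficient $\mathcal S$, each of the ratios $(P(B)-\hat P(B))/P(B)^{1/2}$ and $(\hat P(B)-P(B))/\hat P(B)^{1/2}$ is uniformly at most $2\sqrt{\log(4\mathcal S(2n)/\delta')/n}$ with probability $1-\delta'$.
Intervals have $\mathcal S(2n)\le4n^2$.
Taking $\delta'=\delta/4$ gives $d(\hat P,P)\le\rho$ with probability at least $1-\delta/2$.
Fix $X_1,\dots,X_n$ in this event.
Then each selected pair is a $5\rho$-descent of $P$, and $0$ is feasible in Step 1.

Since $P^{\tilde\mu}=P_{2\tilde\mu}$, the triangle inequality gives $d(P,P_{2\tilde\mu})\le4\rho$.
Suppose that $2|\tilde\mu|\ge h_j$ for some $j$.
Shifting $(x_j-h_j,x_j]$ to the right by $2|\tilde\mu|$ gives an interval of mass at most $P(x_j,x_j+h_j]$.
This forces $d(P,P_{2\tilde\mu})\ge5\rho$, a contradiction.
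Hence $|\tilde\mu|<h_*/2$.

\paragraph{Coverage.}
Fix $\theta\in\Theta$ and condition on the distances $R_i=|Y_i-\theta|$.
They determine every $N_j+N_j'$.
The signs of the $Y_i-\theta$ are conditionally independent, with means
\[
\frac{f(R_i+\theta)-f(R_i-\theta)}{f(R_i+\theta)+f(R_i-\theta)}.
\]
These means are nonnegative if $\theta\le0$ and nonpositive if $\theta\ge0$.
The sets $B_j\cup B_j'$ are disjoint, so $T(\theta)$ is a weighted sum of the signs, with nonnegative weights whose squares sum to at most one.
Let $\bar T(\theta)$ be its conditional mean.
By Hoeffding's inequality,
\begin{equation}
\label{eq:hoeffding}
|T(\theta)-\bar T(\theta)|\le z\quad\text{for all }\theta\in\Theta,
\end{equation}
except with probability $6ne^{-L}$.
On this event, $T(\theta)>z$ implies $\theta<0$, and $T(\theta)<-z$ implies $\theta>0$.
Therefore $0\in\CI$.

\paragraph{The signal in one window.}
Let $t=|\theta|\in(0,h_*/2]$ and $q_j=P(B_j\cup B_j')$.
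We claim that
\begin{equation}
\label{eq:signal}
q_j\ge25\rho^2,\qquad|P(B_j)-P(B_j')|\ge\frac{2t\rho\sqrt{q_j}}{h_j}.
\end{equation}
Drop the index from $(x_j,h_j)$.
We have $B_j=(\theta+a,\theta+b]$, where $a=(x-2h-\theta)_+$ and $b=x+2h-\theta$.
If $a>0$ then $B_j=W_j$, and if $a=0$ then $\theta-b\le x-h$.
In both cases $B_j\cup B_j'$ contains $(x-h,x]$ up to a point, which gives the first inequality.

Let $F(r)=P[r-t,r+t]/(2t)$, which is non-increasing for $r\ge0$.
Then
\[
|P(B_j)-P(B_j')|=\int_a^b\big(f(r-t)-f(r+t)\big)dr=2t\big(F(a)-F(b)\big).
\]
If $a>0$ then $a+t\le x-h$, and if $a=0$ then $hF(a)\ge P[-h/2,h/2]$.
Either way, $hF(a)\ge P(x-h,x]$.
Also $b-t\ge x+h$, so $hF(b)\le P(x,x+h]$.
Thus $\sqrt{hF(a)}-\sqrt{hF(b)}\ge5\rho$, and
\[
h\big(F(a)-F(b)\big)\ge5\rho\sqrt{hF(a)}.
\]
Cover $[a-t,b+t]$ by intervals of length $2t$ centered at $a,a+2t,\dots$.
Their total length is at most $b-a+4t\le6h$, so $q_j\le2P[a-t,b+t]\le12hF(a)$.
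This proves~\eqref{eq:signal}.

\paragraph{Pooling the windows.}
We show next that $|\CI|\le6\eta$.
This is immediate if $h_*<6\eta$, so suppose otherwise.
Since $n\eta\ge h_*$, the grid contains a point $\theta$ on each side of $0$ with $t=|\theta|\in[2\eta,3\eta]$, and~\eqref{eq:signal} applies to both.

Fix one of these points.
As $nq_j\ge100L$, Chernoff's bound gives $N_j+N_j'\le2nq_j$ for all $j$, except with probability $ne^{-L}$.
Let $\pi_i\in[0,1]$ be the absolute value of the conditional mean of the $i$th sign.
Then
\[
|\bar T(\theta)|\ge\sum_{i=1}^nV_i,\qquad V_i=\eta\sum_j\frac{\pi_i\one\{Y_i\in B_j\cup B_j'\}}{h_j\sqrt{2nq_j}}.
\]
The $V_i$ are independent and nonnegative, with $\sum_i\EE V_i^2\le1/2$.
By~\eqref{eq:signal},
\[
\sum_i\EE V_i=\eta\sqrt{\frac n2}\sum_j\frac{|P(B_j)-P(B_j')|}{h_j\sqrt{q_j}}\ge\frac{\sqrt{2n}\,\rho\,t}{\eta}=\frac{2zt}\eta\ge4z.
\]
A sum of independent nonnegative variables falls more than $z$ below its mean with probability at most $\exp(-z^2/(2\sum_i\EE V_i^2))$, which here is at most $e^{-L}$.
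Outside this event $|\bar T(\theta)|\ge3z$.
By~\eqref{eq:hoeffding}, $T(\theta)$ then exceeds $z$ in absolute value and has the sign of $-\theta$.
Using both grid points gives $\CI\subset[-3\eta,3\eta]$.
The failure probabilities for the second half of the sample add up to at most $10ne^{-L}\le\delta/2$.

\paragraph{Conclusion.}
If $9\rho\ge1$, the length bounds are vacuous for large $C$.
Otherwise take $\gamma=9\rho$, and let $(x,h)$ be any $\gamma$-descent of $P$.
It is a $7\rho$-descent of $\hat P$, so its window meets a selected window.
Let $W_j$ be the first such window.
The pair $(x,h)$ was eligible when $W_j$ was selected, so $h_j\le2h$ and $|x-x_j|\le6h$.
Hence $h_j+|y-x_j|\le8(h+|y-x|)$ for every $y$, and
\[
J\le8^3\sum_j\int\frac{dy}{(h_j+|y-x_j|)^3}=\frac{512}{\eta^2}.
\]
We conclude that $|\CI|\le136J^{-1/2}$.

The first bound of Theorem~\ref{thm:rate} now follows from Lemma~\ref{lem:structure}.
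For the second, note that $\ell\le3h_i$ on the window of $(x_i,h_i)$, so $J\ge\frac4{27}\sum_ih_i^{-2}$.
Finally, with $t$ as in Lemma~\ref{lem:structure}, we have $|\CI|\le mt$ for a universal integer $m$.
The triangle inequality gives $H^2(P,P_{mt})\le Cm^2\gamma^{5/3}$, which proves Theorem~\ref{thm:price}. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We may assume that $I_\gamma(P)$ is finite.
It is positive, because every $Q$ with $d(P,Q)\le\gamma<1$ puts a fixed amount of mass on a fixed bounded interval, while $\sup q\le\sqrt{I(Q)}/2$.
Choose $Q\in\Ucal$ with $d(P,Q)\le\gamma$ and $I(Q)\le2I_\gamma(P)$, and let $t=(2nI(Q))^{-1/2}$.
Then $H^2(Q,Q_t)\le t^2I(Q)/4=1/(8n)$, so $Q_t$ also lies in the neighborhood.
The two laws of the sample are within $1/2$ in total variation.
Under one of them, the error is at least $t/2$ with probability at least $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:price_lower}}
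\label{sec:stair}

We first reduce to Poisson processes.
Let $\lambda$ be a random even nonnegative function with $3/2\le\int\lambda<\infty$, and let $N=4n$.
Let $\mathbb Q_t$ be the law of a Poisson process with intensity $N\lambda_t$, averaged over $\lambda$.
The process has at least $2n$ points with probability $1-o(1)$.
In that case, given $\lambda$, a random selection of $2n$ points is an independent sample from $\lambda_t/\int\lambda$.
So if $H(\mathbb Q_0,\mathbb Q_t)\le1/4$, then under one of the centers $0$ and $t$, the estimator $\bar\mu$ errs by at least $t/2$ with average probability at least $3/8-o(1)$.

We use three standard facts about Poisson processes.
The likelihood ratio of intensity $\nu$ to intensity $\nu_*$ is $e^{-\int(\nu-\nu_*)}\prod_i\nu(x_i)/\nu_*(x_i)$.
Under $\nu_*$, the product of the ratios for $\nu$ and $\tilde\nu$ has mean
\begin{equation}
\label{eq:poisson}
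\exp\int\frac{(\nu-\nu_*)(\tilde\nu-\nu_*)}{\nu_*}.
\end{equation}
Lastly, the squared Hellinger distance between two processes is at most $\int(\sqrt\nu-\sqrt{\tilde\nu})^2$.

The following lemma treats one jump and its mirror image.
If the position of the jump were known, the squared Hellinger distance would be linear in the shift.

\begin{lemma}
\label{lem:jump}
Let $0<\beta\le\alpha$ and $\beta^2\le2\alpha$.
Let $\Pi_\sigma$ be the law of a Poisson process on $[0,1]$ with intensity $\nu^\sigma=\alpha+\beta\one_{[0,\sigma]}$.
For $\tau$ uniform on $[1/4,3/4]$, let $\mathbb M_a=\EE[\Pi_{\tau+a}\otimes\Pi_{\tau-a}]$.
Then $H^2(\mathbb M_a,\mathbb M_0)\le Ca^2$ for $0\le a\le1/4$.
\end{lemma}

\begin{proof}
As the reference intensity, take the geometric mean
\[
\nu_*(x)=\exp\EE\log\nu^\tau(x)=\alpha(1+\beta/\alpha)^{\PP(\tau\ge x)}.
\]
It takes values in $[\alpha,\alpha+\beta]$ and is $4\beta$-Lipschitz.
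The inequality $(1+u)^p\ge1+p\log(1+u)$ gives $\EE\nu^\tau-\nu_*\le\beta^2/(2\alpha)\le1$.
Let $\Lambda_a$ be the density of $\mathbb M_a$ with respect to two independent reference processes.
Apply Jensen's inequality to the logarithm of the likelihood ratio.
The contribution of each observed point averages to zero, so $\Lambda_0\ge e^{-2}$ everywhere.
Therefore
\[
H^2(\mathbb M_a,\mathbb M_0)\le e^2\,\EE_*(\Lambda_a-\Lambda_0)^2.
\]

Let $\tau'$ be an independent copy of $\tau$.
By~\eqref{eq:poisson},
\[
\EE_*[\Lambda_a\Lambda_{a'}]=\EE\exp\big\{G(\tau+a,\tau'+a')+G(\tau-a,\tau'-a')\big\},
\]
where $G(\sigma,\sigma')=\int(\nu^\sigma-\nu_*)(\nu^{\sigma'}-\nu_*)/\nu_*$ satisfies $|G|\le2$.
Expanding the product gives, for a constant $G_0$,
\[
G(\sigma,\sigma')=G_0+G_1(\sigma)+G_1(\sigma')+G_2(\sigma\wedge\sigma'),
\]
with $G_1(\sigma)=\beta\int_0^\sigma(\alpha/\nu_*-1)$ and $G_2(\sigma)=\beta^2\int_0^\sigma1/\nu_*$.
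Both $G_1'$ and $G_2'$ are $8$-Lipschitz, and $|G_2'|\le2$.

Take $a'\in\{0,a\}$ and compare the exponent with $2G(\tau,\tau')$.
If $|\tau-\tau'|\ge a$, the difference is a sum of symmetric second differences of $G_1$ and $G_2$, so it is $O(a^2)$.
Otherwise it is $O(a)$, and this case has probability at most $4a$.
Thus $\EE_*[\Lambda_a^2]$ and $\EE_*[\Lambda_a\Lambda_0]$ are both within $Ca^2$ of $\EE_*[\Lambda_0^2]$, which proves the lemma.
\end{proof}

Fix an even unimodal function $\phi$ that is supported in $[-1,1]$, equals $1$ on $[-3/4,3/4]$, and has a smooth square root.
Let $k=\lceil n^{1/3}\rceil$ and $w=1/(2k)$.
With $\tau_j$ independent and uniform on $[1/4,3/4]$, define
\[
\lambda(x)=\phi(x)+\frac1k\sum_{j=0}^{k-1}\one\{|x|\le(j+\tau_j)w\}.
\]
The distribution $P$ with density $\lambda/\int\lambda$ belongs to $\Ucal$.

For a shift $t=aw$ with $a\le1/4$, the intensity on the two blocks $\pm[jw,(j+1)w]$ depends only on $\tau_j$.
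So $\mathbb Q_t$ is a product over these $k$ pairs of blocks and the region $|x|>1/2$.
After reflection and rescaling, the $j$th pair has law $\mathbb M_a$ with $\alpha\in[Nw,2Nw]$ and $\beta=Nw/k$.
Here $\beta^2/\alpha\le N/(2k^3)\le2$, so Lemma~\ref{lem:jump} applies.
On $|x|>1/2$ the intensity is $N\phi_t$.
By subadditivity of $H^2$,
\[
H^2(\mathbb Q_0,\mathbb Q_t)\le Cka^2+CNt^2\le Cnt^2.
\]
Taking $t$ to be a small multiple of $n^{-1/2}$ gives the claim about the error.

For the modulus, fix any realization of $\lambda$.
We have $\lambda\le2$, and every summand of $\lambda$ is non-increasing on $[0,\infty)$.
Hence, for all $u\ge0$,
\[
H^2(P,P_u)\ge c\int_0^\infty\big(\lambda(x)-\lambda(x+u)\big)^2dx\ge\frac c{k^2}\sum_j\min\{u,(j+\tau_j)w\}\ge\frac{c\min\{u,1\}}k.
\]
So $\omega_P(\epsilon)\le Ck\epsilon$ whenever $\epsilon<c/k$. \qed

\section{Discussion}
\label{sec:disc}

We identified the resolvable information as the quantity that controls location estimation for an unknown symmetric unimodal density.
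We used it to show that the worst-case price of adaptation is given by the exponent $5/6$.
We also found the minimax rates for rough densities without a shape constraint.

Some gaps remain.
Our unimodal bounds lose a logarithmic factor in the sample size, and they do not recover the sharp constant of~\cite{stone,glp}.
In the rough class, the bandwidth depends on $s$, and the two bounds differ by $\sqrt{\log n}$ at $s=1/4$.

It would also be useful to know whether the resolvable information governs other problems with an unknown noise density.
Multivariate location and linear regression with symmetric errors are natural cases to try.

\appendix

\section{Proof of Lemma~\ref{lem:structure}}

Write $g=\sqrt f$.
Partition $[0,\infty)$ into cells $[y_j,y_{j+1}]$ by setting $y_0=0$, $w_j=\ell(y_j)/4$ and $y_{j+1}=y_j+w_j$.
Since $\ell$ is $1$-Lipschitz, $w_{j+1}/w_j\in[3/4,5/4]$ and $\ell\le5w_j$ on the $j$th cell.
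Therefore
\[
S:=\sum_{j\ge0}w_j^{-2}\le125J.
\]

Suppose that $0<h\le2y$ and $2h<\ell(y)$.
Then neither $(y,h)$ nor $(y+h,h)$ is a $\gamma$-descent, so
\begin{equation}
\label{eq:flat}
\sqrt h\,g(y)\le\sqrt{P(y-h,y]}\le\sqrt{P(y+h,y+2h]}+2\gamma\le\sqrt h\,g(y+h)+2\gamma.
\end{equation}
Taking $(y,h)=(y_j,w_j)$ gives
\begin{equation}
\label{eq:drop}
e_j:=g(y_j)-g(y_{j+1})\le2\gamma/\sqrt{w_j}\qquad(j\ge1).
\end{equation}
We may also take $y=h\le y_1$, because then $\ell(y)\ge3y_1$.
This gives $g(h)-g(2h)\le2\gamma/\sqrt h$.
Let $g_*=g(y_1)$.
Summing over $h,2h,4h,\dots$ until $y_1$ is passed yields $g(h)\le g_*+7\gamma/\sqrt h$.
One more use of~\eqref{eq:flat} gives
\begin{equation}
\label{eq:center}
\sqrt h\,g(h)\le\sqrt{P(0,h]}\le\sqrt h\,g_*+9\gamma\qquad(0<h\le y_1).
\end{equation}

\paragraph{A smooth neighbor.}
Suppose that two distributions give equal mass to each piece of a partition into intervals.
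Suppose also that their root masses differ by at most $\epsilon$ on every subinterval of a piece.
Any interval cuts at most two pieces, so the triangle inequality in $\RR^3$ shows that their distance $d$ is at most $2\epsilon$.
We use this observation twice.

Let $a_j$ be the average of $f$ on the $j$th cell, and let $\bar P$ be the symmetric histogram with these heights.
On a subinterval of a cell, the root masses of $P$ and $\bar P$ differ by at most $9\gamma$.
For $j\ge1$ this follows from~\eqref{eq:drop}.
For $j=0$ and a subinterval of length $h$, both root masses lie in $[\sqrt h\,g_*,\sqrt h\,g_*+9\gamma]$ by~\eqref{eq:center}.
Thus $d(P,\bar P)\le18\gamma$.
The same two bounds give
\[
0\le\sqrt{a_{j-1}}-\sqrt{a_j}\le C\gamma/\sqrt{w_j}\qquad(j\ge1).
\]

The intervals $[y_j-w_j/3,y_j+w_j/3]$, $j\ge1$, are disjoint subsets of $(0,\infty)$.
On the $j$th of them, replace the histogram by
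\[
q=a_{j-1}\cos^2\varphi+a_j\sin^2\varphi,
\]
where $\varphi$ increases linearly from $0$ to $\pi/2$.
Do the same on the negative axis.
This preserves monotonicity and the mass of each of these intervals.
It therefore defines a $Q\in\Ucal$ with $d(\bar P,Q)\le C\gamma$.
Since $q\ge a_{j-1}\cos^2\varphi$, we have
\[
\frac{(q')^2}q\le16\big(\sqrt{a_{j-1}}-\sqrt{a_j}\big)^2(\varphi')^2\le\frac{C\gamma^2}{w_j^3}
\]
on the $j$th interval, wherever $q>0$.
Hence $I(Q)\le C\gamma^2S$, which proves the first claim.

\paragraph{The Hellinger distance.}
Let $t=S^{-1/2}$, so that $(125J)^{-1/2}\le t\le\min_jw_j$.
Since $g_*^2\le q(0)\le\sqrt{I(Q)}/2$,
\begin{equation}
\label{eq:height}
tg_*^2\le C\gamma.
\end{equation}
Split $g=u+v$, where $u=\min(g,g_*)$ and $v=(g-g_*)_+$.

The function $u$ is constant on $[-y_1,y_1]$.
For $y\ge0$, the difference $u(y)-u(y+t)$ is a sum of contributions from at most two cells.
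The contribution of cell $j$ lies in $[0,e_j]$, and its integral over $y$ is at most $te_j$.
By symmetry, $\|u-u_t\|_2^2\le4t\sum_je_j^2$.
Now $\sum_je_j\le g_*$, and $\sum_je_j^4\le16\gamma^4/t^2$ by~\eqref{eq:drop}.
H\"older's inequality and~\eqref{eq:height} give
\[
\|u-u_t\|_2^2\le4t\Big(\sum_je_j\Big)^{2/3}\Big(\sum_je_j^4\Big)^{1/3}\le C(tg_*^2)^{1/3}\gamma^{4/3}\le C\gamma^{5/3}.
\]

For $v$, monotonicity gives
\[
\int_t^\infty\big(v(y)-v(y+t)\big)^2dy\le tv(t)^2\le\int_0^tv^2.
\]
The range $y\le-2t$ is symmetric to this one, and the range $[-2t,t]$ contributes at most $6\int_0^tv^2$.
By~\eqref{eq:center} and~\eqref{eq:height},
\[
\int_0^tv^2\le P(0,\gamma t]+\int_{\gamma t}^t\frac{81\gamma^2}y\,dy\le C\gamma^2\log(e/\gamma)\le C\gamma^{5/3}.
\]
The second claim follows from $H(P,P_t)\le\|u-u_t\|_2+\|v-v_t\|_2$. \qed

\section{Proof of Theorem~\ref{thm:rough}}

Assume that $\mu=0$.
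Then $U$ vanishes outside $[-3,3]$, so we consider only $|v|\le3$.
The mean of $U$ is $m=K_h\star f\star f$.
The Fourier transform $\hat f$ is real, and $\hat K\ge\cos1$ on $[-1,1]$.
Restricting the integral below to $|\xi|\le1/(|v|\vee h)$ and applying Lemma~\ref{lem:fourier}, we get
\begin{equation}
\label{eq:drift}
m(0)-m(v)=\frac1{2\pi}\int\hat K(h\xi)\hat f(\xi)^2(1-\cos v\xi)\,d\xi\ge cv^2(|v|\vee h)^{2s-2}.
\end{equation}

Let $Z=U-m$, $p=2/s$ and $\sigma=n^{-1}h^{-1/2}$.
In both regimes of Assumption~\ref{as:kernel},
\[
\sigma=h^{2s-1}r_n,\qquad r_n\le h,\qquad h^sn^{-1/2}\le\sigma,\qquad h\ge n^{-2}.
\]
We claim that
\begin{equation}
\label{eq:noise}
h\|Z'(v)\|_{L^p}\le C\sigma,\qquad\|Z(v)-Z(0)\|_{L^p}\le C\sigma(1+|v|/h)^s.
\end{equation}
To see this, split $Z$ into two linear terms and a degenerate term by Hoeffding's decomposition.

The linear terms are centered averages of $\bar f_v$, where $\bar f=K_h\star f$.
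By Bernstein's inequality, the centered average of a function $u$ has $L^p$ norm at most $C(n^{-1/2}\|u\|_2+n^{-1}\|u\|_\infty)$.
We have $\|\bar f_v-\bar f\|_2\le C|v|^s$.
We also have $h\|\bar f'\|_2\le Ch^s$, because $\bar f'=\int K_h'(t)(f_t-f)\,dt$.
Both $\bar f$ and $h\bar f'$ are bounded by a constant.
So the linear terms satisfy~\eqref{eq:noise}.

For the degenerate term we use the following consequence of~\cite[Theorem 3.3]{glz}.
If $\kappa$ is centered in each argument, and $\EE\kappa(x,Y)^2$ and $\EE\kappa(X,y)^2$ are at most $b^2$ for all $x$ and $y$, then
\[
\Big\|\sum_{i,j}\kappa(X_i,Y_j)\Big\|_{L^p}\le C_p\big(nb+\|\kappa\|_\infty\big).
\]
The degenerate parts of $K_h(x+y-v)$ and $hK_h'(x+y-v)$ have $b^2\le C/h$ and $\|\kappa\|_\infty\le C/h\le Cn/\sqrt h$.
After division by $n^2$ they contribute at most $C\sigma$, which proves~\eqref{eq:noise}.

The maximizer $v=2\check\mu$ satisfies $Z(v)-Z(0)\ge m(0)-m(v)$.
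Consider a shell $R\le|v|\le2R$.
If $R\le h$, the supremum of $|Z(v)-Z(0)|$ over the shell is at most $\int_{-2R}^{2R}|Z'|$, whose mean is at most $CR\sigma/h$.
By~\eqref{eq:drift} and Markov's inequality, the shell contains the maximizer with probability at most $Cr_n/R$.

If $R>h$, cover the shell by $O(R/h)$ intervals of length at most $h$.
On each of them, the supremum has $L^p$ norm at most $C\sigma(R/h)^s$ by~\eqref{eq:noise}, while $m(0)-m(v)\ge cR^{2s}$.
The probability is then at most
\[
C\,\frac Rh\Big(\frac{r_n}h\Big)^p\Big(\frac hR\Big)^{sp}\le\frac{Cr_n}R.
\]
Summing over $R=2^iMr_n$, $i\ge0$, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rough_lower}}

We use the Poisson reduction and the function $\phi$ from Section~\ref{sec:stair}.
Let $\psi$ be a compactly supported $C^1$ orthonormal wavelet~\cite{daub}, and put $\psi_{jk}(x)=c_02^{-js}\psi(2^jx-k)$.
These functions are orthogonal and integrate to zero.
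They satisfy
\begin{equation}
\label{eq:wavelet}
\|\psi_{jk}\|_2^2\asymp2^{-j(2s+1)},\qquad\|\psi_{jk}-(\psi_{jk})_t\|_2^2\le C2^{-j(2s+1)}\min(1,4^jt^2).
\end{equation}

\paragraph{The prior.}
Choose $w=2^{-j_1}\asymp n^{-1/(2s+1)}$ and divide $[0,1/4]$ into blocks of length $w$.
Let $j_0$ be a large constant.
Let $u^0$ be the sum of all $\psi_{jk}$ with $j_0\le j<j_0+j_1$ that are supported in $[1/2,5/8]$.
For the $i$th block, let $u^i=\sum\varepsilon_{jk}\psi_{jk}$, where the $\varepsilon_{jk}$ are independent uniform signs.
This sum runs over the wavelets with $j\ge j_0+j_1$ that are supported in the middle half of the block.
With $\zeta_i$ independent and uniform on $\{0,1\}$, define
\[
\lambda(x)=\phi(x)+u^0(|x|)+\sum_{i\ge1}\zeta_iu^i(|x|).
\]

For small $c_0$, the perturbation of $\phi$ is bounded by $1/2$.
It is uniformly $s$-H\"older, since $\sum_j2^{-js}\min(1,2^jt)\le Ct^s$, and it is supported where $\phi=1$.
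So $\lambda$ and $\sqrt\lambda$ are uniformly $s$-H\"older.
This gives the upper bounds required by $\Rcal_s(A)$.

With probability $1-o(1)$, at least a quarter of the $\zeta_i$ equal one.
Then at least $c2^j$ wavelets are present at every level $j\ge j_0$.
Let $B$ be the supporting interval of one of them.
By orthogonality and the Cauchy--Schwarz inequality,
\[
\|\psi_{jk}\|_2^2\le\min_{a\in\RR}\int_B(\lambda-a)^2=\frac1{2|B|}\iint_{B\times B}\big(\lambda(x)-\lambda(y)\big)^2dx\,dy.
\]
At a given level these intervals have bounded overlap.
Summing over $k$ gives
\[
\sup_{0\le t\le C2^{-j}}\|\lambda-\lambda_t\|_2\ge c2^{-js}.
\]
By Lemma~\ref{lem:fourier}, the density $\lambda/\int\lambda$ belongs to $\Rcal_s(A)$ for large $A$.

\paragraph{The Hellinger distance.}
Let $t\le w/4$.
The law $\mathbb Q_t$ is a product over mirrored pairs of blocks and the region $|x|>1/4$.
On that region the intensity is deterministic, and its square root has derivative $O(\sqrt N\,w^{s-1})$.
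It therefore contributes at most $Cnt^2w^{2s-2}\le Ct^2w^{-3}$ to $H^2(\mathbb Q_0,\mathbb Q_t)$.

Fix a pair of blocks and write $u=u^i$.
When $\zeta_i=1$, the two intensities are $N(1+u_t)$ and, after reflection, $N(1+u_{-t})$.
Let $\Lambda_t$ be their likelihood ratio to the constant intensity $N$, averaged over the signs.
The full likelihood ratio is $(1+\Lambda_t)/2\ge1/2$, so the pair contributes at most $\EE_*(\Lambda_t-\Lambda_0)^2$.

Let $\tilde u$ be an independent copy of $u$, with signs $\tilde\varepsilon_{jk}$, and let $D=\langle u-u_t,\tilde u-\tilde u_t\rangle$.
By~\eqref{eq:poisson} and the inequality $1-e^{-x}\le x$,
\[
\EE_*(\Lambda_t-\Lambda_0)^2=2\,\EE\big[e^{2N\langle u,\tilde u\rangle}(1-e^{-ND})\big]\le2N\,\EE\big[De^{2N\langle u,\tilde u\rangle}\big].
\]
Here $\langle u,\tilde u\rangle=\sum\varepsilon_{jk}\tilde\varepsilon_{jk}\|\psi_{jk}\|_2^2$, and $N|\langle u,\tilde u\rangle|\le CNw^{2s+1}\le C$.
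Expand $D$ as a double sum over wavelets, which converges boundedly.
The off-diagonal terms have mean zero, as one sees by flipping $\varepsilon_{jk}$ and $\tilde\varepsilon_{jk}$ together.
For the diagonal terms,
\[
\EE\big[\varepsilon_{jk}\tilde\varepsilon_{jk}e^{2N\langle u,\tilde u\rangle}\big]=\tanh\big(2N\|\psi_{jk}\|_2^2\big)\,\EE e^{2N\langle u,\tilde u\rangle}\le CN\|\psi_{jk}\|_2^2.
\]
Summing over all blocks and using~\eqref{eq:wavelet}, we obtain
\[
H^2(\mathbb Q_0,\mathbb Q_t)\le Ct^2w^{-3}+Cn^2\sum_{j\ge j_1}2^{-j(4s+1)}\min(1,4^jt^2).
\]
The second term is $O(t^2w^{-3})$ if $s>1/4$, $O(n^2t^{4s+1})$ if $s<1/4$, and $O(n^2t^2\log(1/t))$ if $s=1/4$.
In every case $r_n\le Cw^{3/2}$.
Take $t$ to be a small multiple of $r_n$, or of $r_n/\sqrt{\log n}$ when $s=1/4$.
Then $H(\mathbb Q_0,\mathbb Q_t)\le1/4$.
The prior puts mass $1-o(1)$ on $\Rcal_s(A)$, so the reduction of Section~\ref{sec:stair} proves the theorem. \qed

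\section{A Fourier Lemma}

\begin{lemma}
\label{lem:fourier}
Let $f$ be a bounded density supported in $[-1,1]$.
Suppose that
\[
c_1t^s\le\sup_{0\le u\le t}\|f-f_u\|_2\le C_1t^s\qquad\text{for }0<t\le t_0.
\]
Then, for $0<t\le3$,
\[
\int_{|\xi|\le1/t}\xi^2|\hat f(\xi)|^2d\xi\ge ct^{2s-2}\qquad\text{and}\qquad\|f-f_t\|_2\ge ct^s,
\]
where $c>0$ depends only on $s$, $c_1$, $C_1$ and $t_0$.
\end{lemma}

\begin{proof}
Plancherel's identity gives $\|f-f_u\|_2^2=\pi^{-1}\int(1-\cos u\xi)|\hat f|^2$, so the first claim implies the second.
Averaging this identity over $u\in[0,t]$ shows that $\int_{|\xi|>1/t}|\hat f|^2\le Ct^{2s}$ for $t\le t_0$.
Hence, for $M\ge1$ and $Mt\le t_0$,
\[
c_1^2(Mt)^{2s}\le(Mt)^2\int_{|\xi|\le1/t}\xi^2|\hat f|^2+Ct^{2s}.
\]
Choosing $M$ with $c_1^2M^{2s}\ge2C$ proves the first claim for $t\le t_0/M$.
For $t_0/M<t\le3$, it follows from the bound $|\hat f|\ge\cos1$ on $[-1/3,1/3]$.
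\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{beran} R. Beran. An efficient and robust adaptive estimator of location. \emph{Annals of Statistics}, 1978.
\bibitem{br} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 1988.
\bibitem{birge} L. Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Annals of Statistics}, 1987.
\bibitem{bm} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Annals of Statistics}, 1995.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem{cv} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{daub} I. Daubechies. Orthonormal bases of compactly supported wavelets. \emph{Communications on Pure and Applied Mathematics}, 1988.
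\bibitem{donoho} D. L. Donoho. One-sided inference about functionals of a density. \emph{Annals of Statistics}, 1988.
\bibitem{dw} L. D\"umbgen and G. Walther. Multiscale inference about a density. \emph{Annals of Statistics}, 2008.
\bibitem{glz} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 2000.
\bibitem{gn} E. Gin\'e and R. Nickl. A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli}, 2008.
\bibitem{glp} S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In \emph{Conference on Learning Theory}, 2023.
\bibitem{huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{ih} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{kxz} Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In \emph{Conference on Learning Theory}, 2024.
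\bibitem{kc} C. Knapp and G. Carter. The generalized correlation method for estimation of time delay. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 1976.
\bibitem{kkpw} A. Krishnamurthy, K. Kandasamy, B. P\'oczos and L. Wasserman. On estimating $L_2^2$ divergence. arXiv:1410.8372, 2014.
\bibitem{stein} C. Stein. Efficient nonparametric testing and estimation. In \emph{Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.
\bibitem{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics}, 1975.
\bibitem{eeden} C. van Eeden. Efficiency-robust estimation of location. \emph{Annals of Mathematical Statistics}, 1970.
\end{thebibliography}

\end{document}
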